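# A short proof of uniform strong consistency for conditional $U$-statistics smoothed by Dirichlet kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda, Nezzal and Elhattab obtained almost sure uniform convergence rates for conditional $U$-statistics smoothed by Dirichlet kernels. We give a short, elementary proof of their theorem. In barycentric coordinates, a Dirichlet kernel is a product of unimodal functions, and hence a mixture of indicators of boxes. The stochastic error is therefore controlled by one discrepancy, which depends on neither the evaluation point nor the bandwidth and is estimated by a union bound. The proof uses no chaining, truncation, Hoeffding decomposition or separate treatment of the boundary. It gives a smaller bound than the original, valid for all bandwidths at once, and also applies to beta kernels.

**Keywords:** asymmetric kernels; conditional $U$-statistics; Dirichlet kernel; discrepancy; strong convergence

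**Mathematics Subject Classification:** 60F15, 62G08, 62G20

## 1. Introduction

In [17], Stute extended the Nadaraya–Watson estimator to functions of $m$ responses and called the resulting estimators conditional $U$-statistics. In [11], Dony and Mason proved their consistency uniformly in the location and the bandwidth, for convolution kernels. Such kernels are biased near the boundary of the support. When the support is a $d$-dimensional simplex, one remedy is the Dirichlet kernel of Aitchison and Lauder [1], which for $d=1$ is the beta kernel studied by Chen [8].

In [6], Bouezmarni and Rolin proved uniform strong consistency of the beta kernel density estimator. They integrated by parts to reduce the problem to the empirical distribution function, a method that goes back to Nadaraya [14]. In [15, Section 2], Ouimet and Tolosana-Delgado noted that it is not obvious how to carry this proof over to the simplex. They developed instead a chaining argument, which needs estimates for the derivatives of the Dirichlet density in its parameters and a buffer along the boundary.

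In [7], Bouzebda, Nezzal and Elhattab treated conditional $U$-statistics of any order $m$. They combined the chaining argument with truncation, the Hoeffding decomposition and an inequality of Arcones [2] for $U$-processes. Their principal result [7, Theorem 3.2] states that the kernel-weighted $U$-statistic with bandwidth $b=b_n\to0$ is almost surely within $O(\rho_n(b))$ of its mean, uniformly in the evaluation point, where

$$\rho_n(b)=\frac{|\log b|^m(\log n)^{3/2}}{b^{m(d+1/2)}\sqrt n}.\tag{1.1}$$

Uniform strong consistency of the estimator follows [7, Theorems 3.3, 3.4 and Corollary 3.5].

The present paper proves these results by extending the approach of [6] to the simplex. The barycentric coordinates of two points $\mathbf x,\mathbf t$ both sum to one, so

$$\prod_{i=0}^d\Big(\frac{t_i}{x_i}\Big)^{x_i/b}=\prod_{i=0}^d\Big\{\Big(\frac{t_i}{x_i}\Big)^{x_i}e^{x_i-t_i}\Big\}^{1/b}.\tag{1.2}$$

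The left side is the Dirichlet kernel divided by its maximum. Each factor on the right is a unimodal function of one coordinate, with values in $[0,1]$. The product is thus an average of indicators of boxes, and it suffices to control the $U$-statistic on boxes. Kernels at neighboring points never have to be compared, which removes the derivative estimates, the buffer and the chaining. An exponential inequality that requires only a second moment then replaces the truncation and the $U$-process theory.

The individual ingredients are known. Identity (1.2) reflects the classical construction of the Dirichlet law from gamma variables. The passage to boxes is the layer-cake formula, and boxes are discretized as in the usual proof of the Glivenko–Cantelli theorem. The exponential inequality combines the block averaging of Hoeffding [13] with the self-normalization used by Bercu and Touati [3] and Delyon [10]. Our contribution is to show that these tools suffice. The only limit theorem quoted is the strong law for a single fixed $U$-statistic.

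Section 2 fixes the notation and the conditions. Section 3 states the results for Dirichlet kernels, numbered as in [7], and Section 4 treats beta kernels. Section 5 shows that two conditions left implicit in [7] cannot be omitted, and Section 6 concludes. The proofs are in Appendix A, and the strong law is stated in Appendix B.

## 2. Preliminaries and estimation procedure

Let $\mathbb S=\{\mathbf x\in[0,1]^d:\|\mathbf x\|_1\le1\}$. The barycentric coordinates of $\mathbf x\in\mathbb S$ are $x_0=1-\|\mathbf x\|_1$ and $x_1,\dots,x_d$. For $0<b\le1$, the Dirichlet kernel at $\mathbf x$ is the probability density

$$K_{\mathbf x,b}(\mathbf t)=\frac{\Gamma(1/b+d+1)}{\prod_{i=0}^d\Gamma(x_i/b+1)}\prod_{i=0}^dt_i^{x_i/b},\qquad\mathbf t\in\mathbb S,$$

with $0^0=1$. For $\tilde{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_m)$ and $\tilde{\mathbf t}$ in $\mathbb S^m$, put $\tilde K_{\tilde{\mathbf x},b}(\tilde{\mathbf t})=\prod_{j=1}^mK_{\mathbf x_j,b}(\mathbf t_j)$.

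Let $\mathbf Z_i=(\mathbf X_i,\mathbf Y_i)\in\mathbb S\times\mathbb R^q$ be i.i.d., where $\mathbf X_i$ has density $f$. Let $I(m,n)$ be the set of $m$-tuples of distinct elements of $\{1,\dots,n\}$. For a measurable function $h$ of $m$ observations, not necessarily symmetric, write

$$U_n(h)=\frac{(n-m)!}{n!}\sum_{\mathbf i\in I(m,n)}h(\mathbf Z_{i_1},\dots,\mathbf Z_{i_m}),\qquad\mathbb Eh=\mathbb Eh(\mathbf Z_1,\dots,\mathbf Z_m).$$

Fix a measurable $\varphi:\mathbb R^{qm}\to\mathbb R$. Inside $U_n$ and $\mathbb E$, the function $\varphi$ acts on the responses, and functions on $\mathbb S^m$ act on the covariates. With $\tilde{\mathbf X}=(\mathbf X_1,\dots,\mathbf X_m)$ and $\tilde{\mathbf Y}=(\mathbf Y_1,\dots,\mathbf Y_m)$, set

$$r(\tilde{\mathbf x})=\mathbb E\big(\varphi(\tilde{\mathbf Y})\mid\tilde{\mathbf X}=\tilde{\mathbf x}\big),\qquad\tilde f(\tilde{\mathbf x})=\prod_{j=1}^mf(\mathbf x_j),\qquad\mathcal R=r\tilde f.$$

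The kernel-weighted $U$-statistic, the estimator of $r$ and its centering are

$$u_{n,b}(\varphi,\tilde{\mathbf x})=U_n(\varphi\tilde K_{\tilde{\mathbf x},b}),\qquad\widehat r_{n,b}(\tilde{\mathbf x})=\frac{u_{n,b}(\varphi,\tilde{\mathbf x})}{u_{n,b}(1,\tilde{\mathbf x})},\qquad\bar r_b(\tilde{\mathbf x})=\frac{\mathbb Eu_{n,b}(\varphi,\tilde{\mathbf x})}{\mathbb Eu_{n,b}(1,\tilde{\mathbf x})}.$$

The centering is denoted $\widehat{\mathbb E}[\widehat r^{(m)}_{n,1}]$ in [7]. Almost surely every $\mathbf X_i$ is interior to $\mathbb S$, so all denominators are positive.

Throughout,

$$\varepsilon_n=\sqrt{(\log n)/n}.$$

A bound "$O(a_{n,b})$ a.s., uniformly in $b$" means that there is a nonrandom $C$ such that, almost surely, for all large $n$, the bound $Ca_{n,b}$ holds for all $b\in(0,1]$ simultaneously.

### 2.1. Conditions and comments

**(H.1)** $\mathbb E\varphi^2<\infty$.

**(H.2)** For some $\gamma>0$, $\mathbb E|\varphi|^{2+\gamma}<\infty$ and $\mathbb E\big(|\varphi(\tilde{\mathbf Y})|^{2+\gamma}\mid\tilde{\mathbf X}=\tilde{\mathbf x}\big)\tilde f(\tilde{\mathbf x})$ is essentially bounded.

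**(H.3)** $f_0:=\inf_{\mathbb S}f>0$.

**(H.4)** $\tilde f$ and $\mathcal R$ are Lipschitz on $\mathbb S^m$.

**Comments:** Condition (H.2) is (C.3) of [7], and it implies (H.1). The main result, Theorem 3.2, needs only (H.1).

Conditions (H.3) and (H.4) concern only the ratios $\widehat r_{n,b}$ and $\bar r_b$, and both are used in [7]. The proofs there need denominators bounded away from zero; see (A.30) and (A.31) of that paper. They also treat the derivatives of $\tilde f$ and $\mathcal R$ in the second-order smoothness condition (C.2) as bounded, which implies (H.4). Section 5 shows that the statements about ratios would be false without these tacit assumptions.

## 3. Conditional $U$-statistics using Dirichlet kernels

### 3.1. Nonparametric regression estimation

For $m=1$, $\widehat r_{n,b}$ is the Nadaraya–Watson estimator. Theorem 3.1 of [7] excludes a strip along the boundary, whereas the following version covers the whole simplex.

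**Theorem 3.1.** *Let $m=1$. Under (H.2)–(H.4),*

$$\sup_{\mathbf x\in\mathbb S}|\widehat r_{n,b}(\mathbf x)-r(\mathbf x)|=O\big(b^{1/2}+b^{-d}\varepsilon_n\big)\quad\text{a.s., uniformly in }b.$$

### 3.2. Uniform convergence of conditional $U$-statistics

**Theorem 3.2.** *Under (H.1),*

$$\sup_{\tilde{\mathbf x}\in\mathbb S^m}|u_{n,b}(\varphi,\tilde{\mathbf x})-\mathbb Eu_{n,b}(\varphi,\tilde{\mathbf x})|=O\big(b^{-md}\varepsilon_n\big)\quad\text{a.s., uniformly in }b.$$

**Theorem 3.3.** *Under (H.2) and (H.3),*

$$\sup_{\tilde{\mathbf x}\in\mathbb S^m}|\widehat r_{n,b}(\tilde{\mathbf x})-\bar r_b(\tilde{\mathbf x})|=O\big(b^{-md}\varepsilon_n\big)\quad\text{a.s., uniformly in }b.$$

**Theorem 3.4.** *Under (H.3) and (H.4),*

$$\sup_{\tilde{\mathbf x}\in\mathbb S^m}|\bar r_b(\tilde{\mathbf x})-r(\tilde{\mathbf x})|=O(b^{1/2}),\qquad 0<b\le1.$$

**Corollary 3.5.** *Under (H.2)–(H.4),*

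$$\sup_{\tilde{\mathbf x}\in\mathbb S^m}|\widehat r_{n,b}(\tilde{\mathbf x})-r(\tilde{\mathbf x})|=O\big(b^{1/2}+b^{-md}\varepsilon_n\big)\quad\text{a.s., uniformly in }b.$$

**Remark 3.6.** For $b\le e^{-1}$ and $n\ge3$,

$$b^{-md}\varepsilon_n=\frac{b^{m/2}}{|\log b|^m\log n}\,\rho_n(b)\le\rho_n(b).$$

Hence these results give the rates of [7] along every sequence $b_n\to0$. The sequence may also depend on the data.

## 4. Conditional $U$-statistics using beta kernels

In this section, $\mathbf X_i$ has a density on $[0,1]^d$. Let $K_{x,b}$ be the kernel of Section 2 in dimension one. For bandwidths $\mathbf b=(b_{ji})$, define $u_{n,\mathbf b}$ using the product kernel $\prod_{j=1}^m\prod_{i=1}^dK_{x_{ji},b_{ji}}(t_{ji})$.

**Theorem 4.1.** *Under (H.1), almost surely and uniformly in $b_{ji}\in(0,1]$ and $\eta_{ji}\in(0,1/2]$,*

$$\sup_{\tilde{\mathbf x}\in\prod_{j,i}[\eta_{ji},1-\eta_{ji}]}|u_{n,\mathbf b}(\varphi,\tilde{\mathbf x})-\mathbb Eu_{n,\mathbf b}(\varphi,\tilde{\mathbf x})|=O\Big(\varepsilon_n\prod_{j,i}(b_{ji}\eta_{ji})^{-1/2}\Big).$$

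This contains Theorems 5.1 and 5.5 of [7], without their bandwidth conditions (C.4) and (C.4'). The case $m=1$ was studied earlier by Hirukawa et al. [12].

## 5. Examples

In both examples $d=m=q=1$, $\varphi(y)=y$, and $Y$ is bounded.

**Example 5.1.** Let $f(t)=ce^{-1/t}$ and $Y=X$. Then $f$ and $\mathcal R$ are smooth on $[0,1]$, so (C.1)–(C.3) of [7] hold, but (H.3) fails. Take $b=n^{-1/4}$, so that $b^{1/2}+\rho_n(b)=O(n^{-1/9})$.

We have $\mathbb P(\min_{i\le n}X_i\le1/(3\log n))\le cn^{-2}$. Hence, almost surely, $\widehat r_{n,b}\ge1/(3\log n)$ everywhere for large $n$. Since $r(x)=x$, the error at $x=b$ is at least of order $1/\log n$.

Moreover, $\bar r_b(0)$ is the mean of the density proportional to $w(t)=(1-t)^{1/b}e^{-1/t}$. For small $b$, we have $w\ge e^{-5/\sqrt b}$ on $[\sqrt b,2\sqrt b]$ and $w\le\exp(-b^{-2/3})$ on $[b^{1/3},1]$. Thus $\bar r_b(0)=O(b^{1/3})$. So Theorems 3.1 and 3.3 and Corollary 3.5 fail without (H.3), even with the rate (1.1).

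**Example 5.2.** Let $f(t)=(p+1)t^p$ and $Y=X^{1/4}$. Then $r(x)=x^{1/4}$ vanishes at $0$, while

$$\bar r_b(0)=\frac{\int_0^1t^{p+1/4}(1-t)^{1/b}\,dt}{\int_0^1t^p(1-t)^{1/b}\,dt}\sim\frac{\Gamma(p+5/4)}{\Gamma(p+1)}\,b^{1/4}\qquad(b\to0).$$

The bias is therefore not $O(b^{1/2})$. The case $p=2$, where $f,\mathcal R\in C^2[0,1]$, shows that Theorem 3.4 needs (H.3). The case $p=0$ shows that smoothness on the open interval cannot replace (H.4).

## 6. Concluding remarks

The proof of Theorem 3.2 uses two facts about the kernel: a bound on its height, and its factorization into unimodal functions of finitely many fixed coordinates. It applies to any family of kernels with these properties. We do not claim that the exponent of $b$ is optimal. The pointwise central limit theorem of [7], and its results on Bernstein polynomials and categorical regressors, are separate statements that are not treated here.

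## A. Appendix-1

A point $\tilde{\mathbf t}\in\mathbb S^m$ has $k=m(d+1)$ barycentric coordinates $t_{ji}$, where $1\le j\le m$ and $0\le i\le d$. A *box* is a subset of $\mathbb S^m$ obtained by restricting each of these coordinates to an interval, possibly empty. Define the discrepancy

$$D_n(\varphi)=\sup_{B\text{ a box}}\big|U_n(\varphi\mathbf 1_B)-\mathbb E(\varphi\mathbf 1_B)\big|.$$

### A.1. Proof of the main theorem

**Lemma A.1.** *Let $c_d=e\,2^dd!$. For every $\tilde{\mathbf x}\in\mathbb S^m$ and $b\in(0,1]$, there are a number $0<M\le(c_db^{-d})^m$ and boxes $B_{\mathbf v}$ such that*

$$\tilde K_{\tilde{\mathbf x},b}=M\int_{[0,1]^k}\mathbf 1_{B_{\mathbf v}}\,d\mathbf v\quad\text{on }\mathbb S^m.\tag{A.1}$$

*Proof.* For $a,s\in[0,1]$, let $g_a(s)=\{(s/a)^ae^{a-s}\}^{1/b}$, read as $e^{-s/b}$ when $a=0$. Its logarithmic derivative is $(a/s-1)/b$, so $g_a$ increases up to $g_a(a)=1$ and then decreases. In particular, $0\le g_a\le1$ and every set $\{g_a>v\}$ is an interval. Since $\sum_{i=0}^d(x_i-t_i)=0$,

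$$K_{\mathbf x,b}(\mathbf t)=K_{\mathbf x,b}(\mathbf x)\prod_{i=0}^dg_{x_i}(t_i).$$

Writing $g_a(s)=\int_0^1\mathbf 1\{g_a(s)>v\}\,dv$ gives (A.1), with

$$M=\prod_{j=1}^mK_{\mathbf x_j,b}(\mathbf x_j),\qquad B_{\mathbf v}=\{\tilde{\mathbf t}:g_{x_{ji}}(t_{ji})>v_{ji}\text{ for all }j,i\}.$$

To bound $M$, consider the simplex $(\mathbf x+b\,\mathbb S)/(1+b)\subset\mathbb S$, whose volume is at least $(b/2)^d/d!$. Its points satisfy $t_i\ge x_i/(1+b)$ for $0\le i\le d$, so that

$$K_{\mathbf x,b}(\mathbf t)\ge(1+b)^{-1/b}K_{\mathbf x,b}(\mathbf x)\ge e^{-1}K_{\mathbf x,b}(\mathbf x).$$

As $K_{\mathbf x,b}$ integrates to one, $K_{\mathbf x,b}(\mathbf x)\le c_db^{-d}$. □

The sharp bound on the height of the kernel, which we do not need, is in [5, Appendix C].

**Lemma A.2.** *Let $\mathbb Eh^2<\infty$, $\ell=\lfloor n/m\rfloor\ge1$ and $s>0$. With probability at least $1-e^{-s}$,*

$$U_n(h)-\mathbb Eh\le U_n(h^2)+\mathbb Eh^2+s/\ell.$$

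*Proof.* For all real $z$, we have $e^{z-z^2}\le1+z+z^2$. Indeed, $e^z\le1+z+z^2$ when $|z|\le1$, and $e^{z-z^2}\le1\le1+z+z^2$ otherwise.

For each ordering of the sample, take the mean of $h-h^2$ over the first $\ell$ consecutive disjoint blocks of $m$ observations. The average of these $n!$ means is $U_n(h-h^2)$. By Jensen's inequality and the independence of disjoint blocks,

$$\mathbb E\,e^{\ell U_n(h-h^2)}\le\big(\mathbb E\,e^{h-h^2}\big)^\ell\le\big(1+\mathbb Eh+\mathbb Eh^2\big)^\ell\le e^{\ell(\mathbb Eh+\mathbb Eh^2)}.$$

Now apply Markov's inequality. □

**Proposition A.3.** *Under (H.1), $D_n(\varphi)=O(\varepsilon_n)$ a.s.*

*Proof.* By treating the positive and negative parts separately, we may assume $\varphi\ge0$. Put $\mu(A)=\mathbb E(\varphi\mathbf 1_A)$. This finite measure has a density on $\mathbb S^m$, so its image under each barycentric coordinate has no atoms. For each coordinate, partition $[0,1]$ into $n$ intervals, called cells, each of mass $\mathbb E\varphi/n$ under that image.

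A *grid box* is a box each of whose $k$ intervals is a union of consecutive cells, possibly empty. For $n\ge2$ there are at most $n^{2k}$ grid boxes. An interval contains all but at most two of the cells that it meets. Hence every box $B$ lies between two grid boxes:

$$B^-\subset B\subset B^+,\qquad\mu(B^+\setminus B^-)\le2k\,\mathbb E\varphi/n.\tag{A.2}$$

Since $U_n(\varphi\mathbf 1_B)$ increases with $B$, restricting the supremum in $D_n(\varphi)$ to grid boxes lowers it by at most $2k\,\mathbb E\varphi/n$.

Apply Lemma A.2 with $s=(2k+2)\log n$ to $h=\pm\varepsilon_n\varphi\mathbf 1_B$, for every grid box $B$. As $h^2\le\varepsilon_n^2\varphi^2$, we obtain, with probability at least $1-2n^{-2}$,

$$D_n(\varphi)\le\varepsilon_n\big(U_n(\varphi^2)+\mathbb E\varphi^2\big)+\frac{(2k+2)\log n}{\lfloor n/m\rfloor\,\varepsilon_n}+\frac{2k\,\mathbb E\varphi}{n}.$$

By the Borel–Cantelli lemma, this holds almost surely for all large $n$. The right side is $O(\varepsilon_n)$, because $U_n(\varphi^2)\to\mathbb E\varphi^2$ a.s. by the strong law (Lemma B.1). □

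*Proof of Theorem 3.2.* By (A.1) and Fubini's theorem, for all $\tilde{\mathbf x}\in\mathbb S^m$ and $b\in(0,1]$,

$$|u_{n,b}(\varphi,\tilde{\mathbf x})-\mathbb Eu_{n,b}(\varphi,\tilde{\mathbf x})|\le c_d^m\,b^{-md}D_n(\varphi).$$

Proposition A.3 completes the proof. □

### A.2. Proofs of the remaining results of Section 3

*Proof of Theorem 3.3.* By (H.2), (H.3) and Jensen's inequality, $r$ is essentially bounded. Its weighted means $\bar r_b(\tilde{\mathbf x})$ obey the same bound. Omitting $\tilde{\mathbf x}$ from the notation, we have

$$\widehat r_{n,b}-\bar r_b=\frac{\{u_{n,b}(\varphi)-\mathbb Eu_{n,b}(\varphi)\}-\bar r_b\,\{u_{n,b}(1)-\mathbb Eu_{n,b}(1)\}}{u_{n,b}(1)}.\tag{A.3}$$

By Theorem 3.2, the numerator is $O(b^{-md}\varepsilon_n)$ and the denominator is at least $f_0^m-O(b^{-md}\varepsilon_n)$. This proves the bound along every bandwidth sequence for which it tends to zero. The two cases below serve only to extend it to all $b$.

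*Case 1: $nb^d\ge(\log n)^2$.* Let $P$ be the law of $\mathbf X_1$ and $P_n$ the empirical law of the covariates. Take the grid of Proposition A.3 for $m=1$ and $\varphi=1$. For each grid box, Lemma A.2 with $h=-\frac12\mathbf 1_B$ and $s=(2d+4)\log n$ gives $P_n(B)\ge P(B)/3-4s/(3n)$, except with probability $n^{-2d-4}$. By the Borel–Cantelli lemma and (A.2), almost surely for large $n$,

$$P_n(B)\ge P(B)/3-C(\log n)/n\quad\text{for all boxes }B\subset\mathbb S,$$

where $C$ depends only on $d$. Integrating by means of (A.1) gives

$$\frac1n\sum_{i=1}^nK_{\mathbf x,b}(\mathbf X_i)\ge\frac{f_0}3-\frac{Cc_d}{\log n}\quad\text{for all }\mathbf x\in\mathbb S.$$

In $u_{n,b}(1)$, sum successively over $i_m,\dots,i_1$. Each sum omits fewer than $m$ of the $n$ terms, and each term is at most $c_db^{-d}\le c_dn/(\log n)^2$. Hence $u_{n,b}(1)\ge(f_0/4)^m$ for large $n$, uniformly in $\tilde{\mathbf x}$ and in these $b$. The claim follows from (A.3).

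*Case 2: $nb^d<(\log n)^2$.* Here $b^{-md}\varepsilon_n\ge n^{m-1/2}(\log n)^{-2m}$ for $n\ge3$. The estimator is a weighted mean of observed values of $\varphi$, so Lemma B.1 gives

$$|\widehat r_{n,b}|\le\big\{n^mU_n(|\varphi|^{2+\gamma})\big\}^{1/(2+\gamma)}=O\big(n^{m/(2+\gamma)}\big)\quad\text{a.s.}$$

The claim follows because $m/(2+\gamma)<m-1/2$ and $\bar r_b$ is bounded. □

*Proof of Theorem 3.4.* This is the usual moment calculation, as in [7, 15]. Let $\tilde{\boldsymbol\xi}$ have density $\tilde K_{\tilde{\mathbf x},b}$. Its coordinate $\xi_{ji}$ has a beta law with parameters $x_{ji}/b+1$ and $(1-x_{ji})/b+d$. The mean $(x_{ji}+b)/(1+(d+1)b)$ is within $db$ of $x_{ji}$, and the variance is at most $b/4$. Therefore

$$\mathbb E\|\tilde{\boldsymbol\xi}-\tilde{\mathbf x}\|_1\le md\,\big(db+\sqrt b/2\big).$$

On the other hand,

$$\bar r_b(\tilde{\mathbf x})-r(\tilde{\mathbf x})=\frac{\mathbb E\{\mathcal R(\tilde{\boldsymbol\xi})-\mathcal R(\tilde{\mathbf x})\}-r(\tilde{\mathbf x})\,\mathbb E\{\tilde f(\tilde{\boldsymbol\xi})-\tilde f(\tilde{\mathbf x})\}}{\mathbb E\tilde f(\tilde{\boldsymbol\xi})}.$$

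The denominator is at least $f_0^m$, and $r=\mathcal R/\tilde f$ is bounded. By (H.4), the numerator is $O(b^{1/2})$ uniformly in $\tilde{\mathbf x}$. □

*Proofs of Corollary 3.5 and Theorem 3.1.* Adding the bounds of Theorems 3.3 and 3.4 gives the corollary. Theorem 3.1 is its case $m=1$. □

### A.3. Proof of Section 4: Beta kernels

*Proof of Theorem 4.1.* We first check a height bound of the kind given in [9]:

$$K_{x,b}(x)\le2e\,(b\eta)^{-1/2},\qquad x\in[\eta,1-\eta].\tag{A.4}$$

If $b\ge\eta$, this follows from Lemma A.1 with $d=m=1$. If $b<\eta$ and $|t-x|\le\sqrt{b\eta}/2$, then $t(1-t)\ge\eta/4$, and the inequality $\log y\le y-1$ gives

$$b\log\frac{K_{x,b}(x)}{K_{x,b}(t)}=x\log\frac xt+(1-x)\log\frac{1-x}{1-t}\le\frac{(t-x)^2}{t(1-t)}\le b.$$

Thus the density $K_{x,b}$ is at least $K_{x,b}(x)/e$ on an interval of length $\sqrt{b\eta}$, which proves (A.4).

Each $K_{x,b}$ is unimodal with mode $x$. The product kernel therefore has a representation (A.1) with ordinary boxes of $[0,1]^{md}$, with $k=md$, and with $M\le\prod_{j,i}2e\,(b_{ji}\eta_{ji})^{-1/2}$. The proof of Proposition A.3 applies unchanged to these boxes. The error is thus at most $MD_n(\varphi)=O(M\varepsilon_n)$ a.s. □

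## B. Appendix-2

The following is Hoeffding's strong law of large numbers for $U$-statistics.

**Lemma B.1** ([4]; [16, Section 5.4, Theorem A]). *If $h$ is a fixed measurable function of $m$ i.i.d. observations and $\mathbb E|h|<\infty$, then $U_n(h)\to\mathbb Eh$ almost surely.*

It is usually stated for symmetric $h$. The general case follows because symmetrizing $h$ changes neither $U_n(h)$ nor $\mathbb Eh$.
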